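# The optimal exponent for computing quantum channel fidelity at fixed input or output dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The channel fidelity measures how well an $M$-dimensional quantum system can be sent through a noisy channel. Chee, Ta and Vu showed that it can be estimated within $\epsilon$ in time polynomial in the input size and $1/\epsilon$, when $M$ and one dimension $d$ of the channel are fixed. We ask how large the degree of this polynomial must be. For $d\le M$, one small semidefinite program (SDP) gives the exact value. For all $d>M\ge2$, with $d$ above an absolute constant, we show that the optimal degree is $\Theta(Md^2)$ if $d$ is the output dimension and $\Theta(M^2d)$ if $d$ is the input dimension, assuming the Exponential Time Hypothesis. The same exponents of $1/\epsilon$ are optimal unconditionally for the size of SDPs in which the channel enters only the objective, affinely, provided that the other dimension is at least $d^7$ and $\epsilon$ is small.

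## 1 Introduction

Finding the most reliable way to use a given noisy channel is an optimization problem over encoders and decoders. For classical channels, Barman and Fawzi [BF18] showed that the optimum can be approximated within a factor $1-1/e$, and that doing better is NP-hard. The difficulty disappears when one alphabet is small. With $M$ messages and $d$ output letters, listing all decoders gives the exact optimum in time $M^d\,\mathrm{poly}(L)$, where $L$ is the bit length of the channel. The degree of this polynomial does not depend on $M$ or $d$.

The quantum counterpart is the channel fidelity $\mathrm F(\mathcal N,M)$, the best entanglement fidelity with which $\mathcal N_{A\to B}$ can carry a system of dimension $M$. Alternating optimization gives lower bounds on it [RW05]. Berta, Borderi, Fawzi and Scholz [BBFS22] gave a converging SDP hierarchy of upper bounds.

Chee, Ta and Vu [CTV23] reduced this hierarchy by its permutation symmetry. For fixed $M$ and fixed input or output dimension $d$, their analysis gives running time $(L/\epsilon)^{O(M^2d^2)}$ for additive error $\epsilon$. Here, unlike in the classical problem, the parameters appear in the exponent. We ask whether they must, and what the true exponent is.

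**Main result and techniques.** If $d\le M$, the fidelity is the value of an SDP of size $d_Ad_B$ (Proposition 2.1). For $d>M$, the answer depends on which side of the channel is fixed. Put
$$\kappa=Md^2\ \text{ in the output case } (d_B=d),\qquad \kappa=M^2d\ \text{ in the input case } (d_A=d),$$
and let $d'$ be the other dimension. An *$\epsilon$-formulation* is an SDP whose feasible set does not depend on the channel, whose objective is affine in the channel, and whose value is always within $\epsilon$ of $\mathrm F(\mathcal N,M)$. The programs of [BBFS22, CTV23] are of this kind.

**Theorem.** *There are absolute constants $c,c',d_0>0$ such that the following holds in both cases, for all fixed $d>M\ge2$ with $d\ge d_0$.*

1. *The fidelity can be estimated within $\epsilon$ in time $O(\epsilon^{-2\kappa})\,\mathrm{poly}(L,\log(1/\epsilon))$. It has an $\epsilon$-formulation of size $O(d'\epsilon^{-2\kappa})$.*
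2. *Under the Exponential Time Hypothesis (ETH), no deterministic algorithm estimates it within $\epsilon$, for all $d'$ and $\epsilon$, in time $O((L/\epsilon)^{c\kappa})$.*
3. *If $d'\ge d^7$ and $\epsilon\le d^{-c'}$, every $\epsilon$-formulation has size at least $\epsilon^{-c\kappa}$.*

| Fixed dimension | Exponent from [CTV23] | Optimal exponent |
|---|---|---|
| input or output, $d\le M$ | $O(M^2d^2)$ | $O(1)$ |
| output, $d>M$ | $O(M^2d^2)$ | $\Theta(Md^2)$ |
| input, $d>M$ | $O(M^2d^2)$ | $\Theta(M^2d)$ |

*Table 1. Running-time exponents. The lower bounds assume ETH, $M\ge2$ and $d\ge d_0$.*

Thus one spare dimension, $d=M+1$, raises the exponent from a constant to $\Theta(M^3)$. For one logical qubit, the exponent of [CTV23] has the right order in the output dimension, while the optimal exponent in the input dimension is linear. Under ETH, no running time of the classical form $g(M,d)\,\mathrm{poly}(L/\epsilon)$ is possible.

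Part 1 is a standard net argument. The contribution is in parts 2 and 3, which both follow from one simulation theorem (Theorem 3.2). It shows that a channel can force nearly optimal codes to evaluate prescribed monomials in $\Omega(\kappa)$ variables.

This count cannot come from the separability constraint alone, because a vector in the smaller Choi space has only $Md$ coordinates. We use trace preservation to force an orthogonal frame in the environment of the smaller map. The variables are coordinates in this frame, and the larger map supplies the monomials. The main obstacle is that the fidelity depends only on the composition of encoder and decoder, so a code might move the frame from one map to the other. One spare dimension is enough to prevent this.

**Related work.** Later work on the hierarchy adds rounding and noise symmetries [KZFB25], Bose symmetry [ZKFB25], and faster convergence [ZB26]. Delsol, Fawzi, Kochanowski and Ramachandran [DFKR25] proved NP-hardness for sending a classical bit through a quantum channel of growing dimensions. We know of no earlier lower bound on the exponent for channel fidelity at fixed $M$ and $d$.

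The construction closest to ours is due to Li and Jiang [LJ26]. They write the fidelity as a linear function of $\mathcal E\circ\mathcal D$, and pin this map down by the kernel of a positive matrix. This gives channels of dimension $M^2$ whose optimal encoders need $M$ Kraus operators. We use the same two devices to pin down a family with $\Omega(\kappa)$ parameters. Nets for separable optimization appear in [SW15]. The grouping of variables in our ETH reduction is standard [CHKX06].

Nonnegative polynomials and separable states have no exact SDP descriptions in general [Sch18, Faw21]. Size lower bounds in growing dimension are proved in [LRS15, HNW19, GHR26, KL26]. Part 3 needs an auxiliary estimate of this type that grows as $\epsilon\to0$ (Lemma 2.3), and we include its proof.

**Organization.** Section 2 fixes notation and collects tools. Section 3 proves the main theorem. The appendix proves Lemma 2.3.

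## 2 Preliminaries

### Basic notation

We write $[d]=\{1,\dots,d\}$. Inner products are linear in the second argument. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. An algorithm receives a channel as a Choi matrix over $\mathbb Q(i)$ of bit length $L$. Exponents written as $O(1)$ are absolute constants.

An *array* is a matrix whose entries are vectors in a Hilbert space. The inner product of two columns is the sum of the inner products of their entries. A map with Kraus operators $E_h$ has the array $V(a,m)=\sum_h\langle a|E_h|m\rangle\,|h\rangle$. The map is trace preserving exactly when the columns of $V$ are orthonormal.

Suppose that some columns have Gram matrix $G\preceq I$ and all vanish in one row. To *complete them in that row* is to insert vectors with Gram matrix $I-G$, chosen orthogonal to all existing entries. These columns become orthonormal, and their inner products with other columns do not change.

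### 2.1 Approximate quantum error correction

A *code* consists of a channel $\mathcal E$ from $\mathbb C^M$ to $A$ and a channel $\mathcal D$ from $B$ to $\mathbb C^M$. Let $V$ and $R$ be their arrays. Then $\mathcal E\circ\mathcal D$ has the array
$$T(a,b)=\sum_{k\in[M]}V(a,k)\otimes R(k,b),\tag{1}$$
whose columns are orthonormal. We refer to the code by the matrix $\Gamma_{ab,a'b'}=\langle T(a',b'),T(a,b)\rangle$. This is the unnormalized Choi matrix of $\mathcal E\circ\mathcal D$, so $\Gamma\succeq0$ and $\operatorname{tr}_A\Gamma=I_B$.

In terms of Kraus operators, the fidelity of the code on $\mathcal N$ is
$$f(\mathcal N,\Gamma)=\frac1{M^2}\sum_{g,j,h}|\operatorname{tr}(D_gN_jE_h)|^2=\frac1{M^2}\sum_j\Big\|\sum_{a,b}\langle b|N_j|a\rangle\, T(a,b)\Big\|^2=\frac{\operatorname{tr}(K_{\mathcal N}\Gamma)}{M^2}.$$
Here $K_{\mathcal N}$ is the transposed, unnormalized Choi matrix of $\mathcal N$. It ranges over all $K\succeq0$ with $\operatorname{tr}_BK=I_A$. By definition, $\mathrm F(\mathcal N,M)$ is the maximum of $f(\mathcal N,\Gamma)$ over codes.

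**Proposition 2.1.** *If $\min(d_A,d_B)\le M$, then*
$$\mathrm F(\mathcal N,M)=M^{-2}\max\{\operatorname{tr}(K_{\mathcal N}\Gamma):\ \Gamma\succeq0,\ \operatorname{tr}_A\Gamma=I_B\}.$$

*Proof.* The identity channel on the smaller space factors through $\mathbb C^M$. Hence every channel from $B$ to $A$ has the form $\mathcal E\circ\mathcal D$. ∎

Call a Hermitian matrix $C$ on $A\otimes B$ *balanced* if $\operatorname{tr}_BC=\gamma I_A$ for some $\gamma$. For any $\Lambda\ge2d_B\|C\|$, the matrix $I/d_B-(C-\gamma I/d_B)/\Lambda$ is positive semidefinite and has partial trace $I_A$. It therefore defines a channel $\mathcal N_C$, and
$$f(\mathcal N_C,\Gamma)=\frac1{M^2}\Big(1+\frac{\gamma-\operatorname{tr}(C\Gamma)}{\Lambda}\Big).\tag{2}$$
So computing $\mathrm F(\mathcal N_C,M)$ amounts to minimizing the *cost* $\operatorname{tr}(C\Gamma)$ over codes.

### 2.2 Tools for lower bounds

**Proposition 2.2** ([IPZ01]). *Under ETH there is $\delta_0>0$ such that 3-colorability of graphs with $v$ vertices cannot be decided in time $O(2^{\delta_0v})$.*

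Formally, an $\epsilon$-formulation of *size* $r$ for given $(M,d_A,d_B)$ has two parts. Its feasible set $\mathcal S$ is an affine section of the cone of $r\times r$ positive semidefinite matrices. Its objective $\operatorname{obj}(\mathcal N,Z)$ is affine in each argument, and $|\sup_{Z\in\mathcal S}\operatorname{obj}(\mathcal N,Z)-\mathrm F(\mathcal N,M)|\le\epsilon$ for all $\mathcal N$. The size of a block diagonal program is the sum of its block sizes.

We will use the Choi–Lam form [CL77]
$$\mathrm{CL}(s_1,s_2,s_3,t)=s_1^2s_2^2+s_2^2s_3^2+s_3^2s_1^2+t^4-4s_1s_2s_3t .$$

**Lemma 2.3.** *Let $k\ge8$ and $\theta>0$. Let $x$ range over $[-1,1]^{2k+3}$, and let $\ell$ range over quadruples of real affine functions of $x$ with coefficients in $[-1,1]$. Suppose that positive semidefinite $r\times r$ matrices $A_x,B_\ell$ satisfy $|\operatorname{tr}(A_xB_\ell)-\mathrm{CL}(\ell(x))|\le\theta$ for all $x,\ell$. Then $r\ge(c_0k^{-11}\theta^{-1/4})^{k/22}$, where $c_0>0$ is absolute.*

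The proof is in Appendix A.

## 3 Optimal exponents for channel fidelity

Throughout this section $d>M\ge2$ and $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant.

**Proposition 3.1.** *Part 1 of the main theorem holds.*

*Proof.* The fidelity is affine in each map, so the map on the $d$-dimensional side may be taken extreme. An extreme channel needs no more Kraus operators than its input dimension [Cho75]. Its Stinespring isometry $W$ therefore has $\kappa$ complex entries.

Shrinking $W$ by a factor $1-\epsilon/8$ and rounding its entries gives a rational contraction within $\epsilon/4$ of $W$. It belongs to a fixed list of length $O(\epsilon^{-2\kappa})$. The fidelity is the squared norm of a linear function of $W$, and this norm is at most $\|W\|$. So the fidelity changes by at most $\epsilon/2$. No contraction gives more than $\mathrm F(\mathcal N,M)$, because adding Kraus operators cannot decrease the fidelity.

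For each listed $W$, optimizing the other map is an SDP over Choi matrices of size $Md'$. The ellipsoid method solves it within $\epsilon/2$ in time $\mathrm{poly}(L,\log(1/\epsilon))$. To obtain one formulation, take the direct sum of these programs, scale their marginal constraints by variables $p_W$ with $\sum_Wp_W=1$, and add their objectives. ∎

**Simulating polynomials by codes.** Let $\mathcal W$ be a finite set of monomials in $z_1,\dots,z_n$ that contains $1$. Put
$$\mathcal W^+=\mathcal W\cup\{z_\nu w:\ \nu\in[n],\ w\in\mathcal W\},\qquad N=d\,|\mathcal W^+|,\qquad \lambda=1/|\mathcal W^+|.$$
For a Hermitian matrix $Q$ indexed by $\mathcal W^+$, a point $\zeta\in\mathbb C^n$ and vectors $(\phi_w)_{w\in\mathcal W^+}$, write
$$Q(\zeta)=\sum_{w,w'}Q_{ww'}\overline{w(\zeta)}\,w'(\zeta),\qquad Q[\phi]=\sum_{w,w'}Q_{ww'}\langle\phi_w,\phi_{w'}\rangle .$$

**Theorem 3.2.** *In each case there is $n=\Theta(\kappa)$, with $n\le\kappa$, such that the following holds. For every $\mathcal W$ there are a dimension $d'\le M(|\mathcal W^+|+1)$ and codes $\Gamma_\zeta$ indexed by $\|\zeta\|_\infty\le1$. For every $\eta\in(0,1)$ and every $Q$ with entries of modulus at most $1$, there is a balanced $C$ with $\|C\|\le N^{O(1)}\eta^{-2}$ and these two properties.*

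*(i) The code $\Gamma_\zeta$ has cost $\lambda Q(\zeta)$.*

*(ii) For every code $\Gamma$ of cost at most $0$, there are a point $\zeta$ with $\|\zeta\|_\infty\le N^{O(1)}$ and vectors $\phi_w$ of norm at most $2$ such that*
$$Q[\phi]\le\operatorname{tr}(C\Gamma),\qquad \|\phi_{z_\nu w}-\zeta_\nu\phi_w\|\le\eta\quad(w\in\mathcal W,\ \nu\in[n]).$$

*For rational data, $C$ is computable in time polynomial in $N$ and the bit length of the data.*

We give the construction and three lemmas before proving the theorem.

**The construction.** The $d$-dimensional side of the channel is indexed by $s\in[d]$. The other side is indexed by pairs $(\sigma,m)$, where $m\in[M]$ and the *block* $\sigma$ lies in $\mathcal W^+\cup\{\circ\}$. The index $d$ is the spare dimension, since $d\notin[M]$. Put $\rho=d^{-2}$.

*Output case.* Let $X=\{2,\dots,\lfloor M/2\rfloor+1\}$ and $U=\{1\}\cup X$. Split $[d-1]\setminus U$ as evenly as possible into sets $Y$ and $J$. All pairs $(\sigma,m)$ are used, and they index $A$. Let $\mu_m=1$ for $m\in U$ and $\mu_m=1/2$ otherwise. Define
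$$t_\sigma(s,m)=T((\sigma,m),s)/\mu_m,\qquad \psi_\sigma(y)=t_\sigma(y,1),$$
$$\mathcal F=(Y\times\{1\})\cup(J\times U)\cup(\{d\}\times[M]).$$

*Input case.* If $M\ge3$, let $p=\lfloor M/3\rfloor$, $X=\{2,\dots,p+1\}$ and $Y=\{p+2,\dots,2p+1\}$. If $M=2$, let $X=Y=\{2\}$. Put $U=X\cup Y$ and $J=\{2,\dots,d-2\}\setminus U$. The space $B$ is indexed by the pairs $(\circ,m)$ with $m\in[M]$ and the pairs $(w,m)$ with $w\in\mathcal W^+$, $m\in U$. Let $\mu_m=1/2$ for $m\in U$ and $\mu_m=1$ otherwise. Define
$$t_\sigma(s,m)=T(s,(\sigma,m))/\mu_m,\qquad \psi_\sigma(y)=t_\sigma(d,y),$$
$$\mathcal F=(\{1,d\}\times U)\cup((J\cup\{d-1\})\times X).$$

In both cases the variables are $z_{jxy}$, with $(j,x,y)\in J\times X\times Y$. Their number $n$ is $\Theta(\kappa)$, and $n\le\kappa\le d^3$. Put $\phi_\sigma=t_\sigma(2,2)$, so that $\|\phi_\sigma\|\le2$. We impose three groups of linear relations on the entries of $T$.

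- **(R1)** $t_\sigma(s,m)=\delta_{sm}\phi_\sigma$ for every pair $(\sigma,m)$ and every $s$ with $(s,m)\notin\mathcal F$.
- **(R2)** In the output case, $t_\sigma(d,y)=\rho\,t_\sigma(y,1)$ for all $\sigma$ and all $y\in Y\cap[M]$. In the input case, $t_\circ(d,2)=t_\circ(1,1)$, and $t_\circ(1,m)=0$ for $m\in U$.
- **(R3)** $t_w(j,x)=\rho\sum_{y\in Y}\psi_{z_{jxy}w}(y)$ for all $w\in\mathcal W$, $j\in J$ and $x\in X$.

**Lemma 3.3.** *For $\|\zeta\|_\infty\le1$ there is a code $\Gamma_\zeta$ that satisfies (R1)–(R3), with $\phi_w=w(\zeta)\phi_1$ for all $w\in\mathcal W^+$ and $\|\phi_1\|^2=\lambda$.*

*Proof.* Put $a_w=\sqrt\lambda\,w(\zeta)$, so that $\sum_w|a_w|^2\le1$. Let $e$ be a unit vector. Entries not mentioned below are zero.

*Output case.* Take vectors $f_y$ orthogonal to $e$ and to each other, with $\|f_y\|^2=3/4$ for $y\le M$ and $\|f_y\|^2=1$ otherwise. Set
$$R(m,m)=\mu_me,\quad R(1,y)=f_y,\quad R(y,d)=\tfrac\rho2f_y\ \ (y\le M),\quad R(x,j)=\rho\sum_y\zeta_{jxy}f_y .$$
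The columns in $U\cup Y$ are orthonormal and orthogonal to all others. The columns in $J\cup\{d\}$ have Gram matrix of norm at most $1/4+\rho^2(n+d)<1$. Complete them in row $1$.

Choose $a_\circ$ so that $\sum_\sigma|a_\sigma|^2=1$, and let $V((\sigma,m),k)=\delta_{mk}a_\sigma$. Then $t_\sigma(s,m)=a_\sigma R(m,s)/\mu_m$, which gives all the claims.

*Input case.* If $M\ge3$, take vectors $f_y$ orthogonal to $e$ and to each other, with $\|f_y\|^2=3$. If $M=2$, take $f_2=e$. Set
$$V(m,m)=\mu_me,\quad V(d,2)=\tfrac12e,\quad V(d,y)=\tfrac12f_y,\quad V(j,x)=\tfrac\rho2\sum_y\zeta_{jxy}f_y .$$
The columns outside $X$ are orthonormal and orthogonal to all others. Those in $X$ have Gram matrix of norm at most $1/2+\rho^2n<1$. Complete them in row $d-1$.

Take orthonormal vectors $g_0,g_1$, and set $R(m,(\circ,m))=g_0$ and $R(m,(w,m))=a_wg_1$. Complete the columns $(w,m)$ in row $1$. Since $V(s,1)=\delta_{s1}e$, this completion affects only row $1$ of $T$, where these columns are unconstrained. Thus $t_\circ(s,m)=V(s,m)\otimes g_0/\mu_m$, and $t_w(s,m)=a_wV(s,m)\otimes g_1/\mu_m$ for $s\ne1$. The claims follow. ∎

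**Rigidity.** Now take any code, with minimal Kraus representations, so that all dimensions are $N^{O(1)}$. Let $\Delta^2$ be the sum, over (R1)–(R3), of the squared distances between the two sides.

Call a quantity *bounded* if its norm is at most $N^{O(1)}$, and *large* if its norm is at least $N^{-O(1)}$. Write $u\approx v$ if $\|u-v\|\le N^{O(1)}\Delta$. In the next two lemmas we assume $\Delta\le N^{-c_1}$ for a sufficiently large absolute constant $c_1$. The implied exponents do not depend on $c_1$.

Equation (1) gives a factorization with bounded entries,
$$t_\sigma(s,m)=\sum_{k\in[M]}P(s,k)\otimes S_\sigma(k,m).\tag{3}$$
Here $P=V$ in the input case. In the output case $P(s,k)=R(k,s)$, and we exchange the two tensor factors.

**Lemma 3.4.** *The factorization (3) can be chosen, with bounded entries, so that $e=P(2,2)$ and $\omega_\sigma=S_\sigma(2,2)$ have the following properties.*

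*(a) The vector $e$ is large. Relations (R1) and (R2) hold up to $\approx$ with $P$ in place of $t_\sigma$ and $e$ in place of $\phi_\sigma$.*

*(b) We have $\phi_\sigma\approx e\otimes\omega_\sigma$. Moreover, $S_\sigma(k,m)\approx\delta_{km}\omega_\sigma$ unless $k\notin U$ and $m\in U$.*

*Proof.* We first find a block $o$ that uses all $m\in[M]$ and has $\phi_o$ large. In the output case, column $2$ of $T$ has norm one, so (R1) gives $\sum_\sigma\|\phi_\sigma\|^2\approx1$, and some block works. In the input case, column $(\circ,1)$ gives $\|\phi_\circ\|\approx1$, and we take $o=\circ$.

Choose basis vectors $h,g$ such that $\tau=\langle h\otimes g,\phi_o\rangle$ is large. Consider the scalar $M\times M$ matrices
$$P_0=(\langle h,P(k,m)\rangle)_{k,m},\qquad S_0=(\langle g,S_o(k,m)\rangle)_{k,m}.$$
Every $(s,m)\in\mathcal F$ with $s\le M$ has $s\notin U$ and $m\in U$. So (R1) gives $P_0S_0\approx\tau I+\Xi$, where $\Xi$ is bounded and supported on $([M]\setminus U)\times U$. Since $\Xi^2=0$, the matrix $\tau I+\Xi$ has the bounded inverse $\tau^{-1}I-\tau^{-2}\Xi$. As $\Delta$ is small, $P_0S_0$ also has a bounded inverse. Hence $S_0^{-1}=(P_0S_0)^{-1}P_0$ is bounded.

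Replace $P$ by $PS_0$ and each $S_\sigma$ by $S_0^{-1}S_\sigma$. Now $P(s,m)=(I\otimes\langle g|)\,t_o(s,m)$. So $P$ inherits the relations of block $o$, and $\|e\|\ge|\tau|$. This proves (a).

Let $k\in U$. By (a), $P(k,k')\approx\delta_{kk'}e$ for all $k'$. Hence
$$\delta_{km}\phi_\sigma\approx t_\sigma(k,m)\approx e\otimes S_\sigma(k,m).\tag{4}$$
Taking $k=m=2$ gives $\phi_\sigma\approx e\otimes\omega_\sigma$. Since $e$ is large, (4) then proves (b) for $k\in U$.

Finally, let $k,m\notin U$. We have just shown that $S_\sigma(k',m)\approx0$ for $k'\in U$. Also $P(k,k')\approx\delta_{kk'}e$ for $k'\notin U$. So (4) holds again, and (b) follows. ∎

**Lemma 3.5.** *There is a bounded $\zeta\in\mathbb C^n$ such that $\phi_{z_\nu w}\approx\zeta_\nu\phi_w$ for all $w\in\mathcal W$ and all $\nu$.*

*Proof.* Let $s\notin U$ and $m\in U$. In the output case assume also that $s\ne d$. Lemma 3.4(a) gives $P(s,k)\approx\delta_{sk}e$ for $k\notin U$. With (3) and Lemma 3.4(b), this yields
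$$t_\sigma(s,m)\approx P(s,m)\otimes\omega_\sigma+e\otimes S_\sigma(s,m),\tag{5}$$
where the last term is absent if $s>M$.

Put $f_y=P(y,1)$ in the output case and $f_y=P(d,y)$ in the input case. We claim that
$$\psi_\sigma(y)\approx f_y\otimes\omega_\sigma\qquad(y\in Y).\tag{6}$$
In the input case this is (5) with $s=d>M$. In the output case with $y>M$, it is (5) with $s=y$. In the output case with $y\le M$ we have $y\notin U$, so Lemma 3.4(b) gives $t_\sigma(d,y)\approx P(d,y)\otimes\omega_\sigma$. Applying (R2) to both $t_\sigma$ and $P$ proves (6).

Next we use the orthonormality of the columns of $T$.

In the output case, put $\beta=\sum_\sigma\|\omega_\sigma\|^2$. Up to $\approx$, column $1$ has entries $e\otimes\omega_\sigma$ in the rows $(\sigma,1)$. Column $y$ has entries $f_y\otimes\omega_\sigma$ in these rows and, if $y\le M$, entries $\frac12e\otimes\omega_\sigma$ in the rows $(\sigma,y)$. Their other entries are $\approx0$. Therefore
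$$\beta\|e\|^2\approx1,\qquad\beta\langle e,f_y\rangle\approx0,\qquad\beta\langle f_y,f_{y'}\rangle\approx b_y\delta_{yy'},\tag{7}$$
with $b_y\in\{3/4,1\}$.

In the input case with $M\ge3$, put $\beta=\|\omega_\circ\|^2$. Up to $\approx$, column $(\circ,y)$ has only two entries: $\frac12e\otimes\omega_\circ$ in row $y$ and $\frac12f_y\otimes\omega_\circ$ in row $d$. Column $(\circ,2)$ has $0$ in row $y$ and $\frac12e\otimes\omega_\circ$ in row $d$. Together with $\|\phi_\circ\|\approx1$, this gives (7) with $b_y=3$.

In both situations $\beta$ is bounded and large, so the Gram matrix of $e$ and the $f_y$ has a bounded inverse. Hence there are bounded linear functionals $f_y^*$ with $f_y^*(f_{y'})=\delta_{yy'}$ and $f_y^*(e)=0$.

In the input case with $M=2$, the vector $f_2\approx e$ is large, and we take a bounded $f_2^*$ with $f_2^*(f_2)=1$. Here every $j\in J$ exceeds $M$, so the last term of (5) is absent for $s=j$.

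Substitute (5) and (6) into (R3), and apply $f_y^*$ to the first tensor factor. We obtain
$$f_y^*(P(j,x))\,\omega_w\approx\rho\,\omega_{z_{jxy}w}.$$
Set $\zeta_{jxy}=f_y^*(P(j,x))/\rho$, which does not depend on $w$. Tensoring with $e$ finishes the proof. ∎

*Proof of Theorem 3.2.* We have $\Delta^2=\operatorname{tr}(\Pi\Gamma)$ and $Q[\phi]=\operatorname{tr}(\tilde Q\Gamma)$ for explicit bounded Hermitian matrices $\Pi$ and $\tilde Q$. Put $C'=\tilde Q+N^{c_2}\eta^{-2}\Pi$, where $c_2$ is a large absolute integer. We must balance $C'$.

Split $A=A_1\oplus A_2$ and choose two columns $b_1,b_2$ as follows.

- In the output case, $A_1$ is spanned by the rows $(\sigma,2)$, and $b_1=1$, $b_2=2$.
- In the input case, $A_1$ is spanned by the rows $2,\dots,d$, and $b_1=(\circ,1)$, $b_2=(\circ,2)$.

By (R1) and (R2), column $b_i$ of every code $\Gamma_\zeta$ vanishes on $A_i$.

Each relation involves at most one entry from any column of $T$, so $\operatorname{tr}_B\Pi$ is diagonal. All the $\phi_w$ lie in rows of $A_1$. Hence $\operatorname{tr}_BC'=G_1\oplus G_2$ is block diagonal. Choose an integer $\gamma$ with $\|G_1\oplus G_2\|\le\gamma\le N^{O(1)}\eta^{-2}$, and set
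$$C=C'+\sum_{i=1,2}(\gamma I_{A_i}-G_i)\otimes|b_i\rangle\langle b_i| .$$
This matrix is balanced and can be computed in the stated time. The added terms are positive semidefinite and have cost zero on $\Gamma_\zeta$. So Lemma 3.3 gives (i).

For any code, $\operatorname{tr}(C\Gamma)\ge Q[\phi]+N^{c_2}\eta^{-2}\Delta^2$ and $|Q[\phi]|\le4N^2$. If the cost is at most $0$, then $\Delta\le2\eta N^{1-c_2/2}$. For large $c_2$, Lemma 3.5 gives (ii). ∎

**Remark 3.6.** Take $Q=0$ in the input case with $M\ge3$. Every optimal code has $\Delta=0$, so (7) gives more than $M/3$ independent vectors in the environment of its encoder. Thus, for large $M$, optimal encoders can require $\Omega(M)$ Kraus operators already at input dimension $M+1$.

**The running time.** We now store many bits in each of the $n$ variables.

**Theorem 3.7.** *Part 2 of the main theorem holds.*

*Proof.* Take a graph on $v$ vertices. By adding isolated vertices, assume that $n$ divides $v$. Split the vertices into $n$ equal groups and put $q=3^{v/n}$. Identify the colorings of each group with the $q$-th roots of unity, so that a coloring of the graph is a tuple $\chi$ of roots. Let
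$$\mathcal W=\{z_\nu^j:\ \nu\in[n],\ 0\le j<q\}.$$

Whether a given edge is monochromatic depends on at most two coordinates $\chi_\nu,\chi_{\nu'}$. By Fourier expansion, its indicator is a combination of the products $\overline{\chi_\nu^{\,j}}\chi_{\nu'}^{\,j'}$ with coefficients of modulus at most $1$. Sum over the edges, subtract $1/2$, take the Hermitian part, and round the coefficients. In time $N^{O(1)}$ we obtain a bounded Hermitian matrix $Q_0$ over $\mathbb Q(i)$, supported on $\mathcal W$, such that
$$Q_0(\chi)\le-\tfrac14\ \text{ for proper colorings},\qquad Q_0(\chi)\ge\tfrac14\ \text{ for all others}.$$

Define $Q_1$ by $Q_1[\phi]=\sum_\nu\|\phi_{z_\nu^q}-\phi_1\|^2$. Apply Theorem 3.2 to
$$Q=\frac{\eta^2Q_0+Q_1}{2n},\qquad\eta=N^{-c_3},$$
where $c_3$ is a large absolute integer. A proper coloring gives a code of cost at most $-\lambda\eta^2/(8n)$.

Suppose that there is no proper coloring, and take a code of cost at most $0$. Let $\zeta$ and $\phi$ be as in (ii). From $Q[\phi]\le0$ we get $Q_1[\phi]\le N^{O(1)}\eta^2$. Fix $\nu$, put $\Phi=(\phi_{z_\nu^j})_{0\le j<q}$, and let $\mathsf S$ be the cyclic left shift. Then
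$$\|\mathsf S\Phi-\zeta_\nu\Phi\|\le N^{O(1)}\eta .$$

The shift is unitary, and its eigenvalues are the $q$-th roots of unity. Let $\chi_\nu$ be a root nearest to $\zeta_\nu$. Every other root is at distance at least $2/q$ from $\zeta_\nu$. So $\Phi$ is within $N^{O(1)}\eta$ of the $\chi_\nu$-eigenspace, and hence
$$\|\phi_{z_\nu^j}-\chi_\nu^j\phi_1\|\le N^{O(1)}\eta\qquad(0\le j<q).$$
It follows that $Q_0[\phi]\ge\|\phi_1\|^2Q_0(\chi)-N^{O(1)}\eta\ge-N^{O(1)}\eta$. Every code therefore has cost at least $-N^{O(1)}\eta^3$. These implied exponents do not depend on $c_3$, so for large $c_3$ the cost exceeds $-\lambda\eta^2/(16n)$.

By (2), an estimate of $\mathrm F(\mathcal N_C,M)$ within some $\epsilon=N^{-O(1)}$ decides 3-colorability. The channel is constructed in time $N^{O(1)}$, and $N=O(q)$ for fixed $M$ and $d$. An algorithm with running time $O((L/\epsilon)^\alpha)$ thus decides 3-colorability in time $O(3^{c_4(\alpha+1)v/n})$, with $c_4$ absolute. Proposition 2.2 gives $\alpha+1=\Omega(n)=\Omega(\kappa)$. For large $d_0$ and small $c$, this implies $\alpha>c\kappa$. ∎

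**The size of semidefinite programs.** The passage from a formulation to a matrix factorization below is an approximate form of the argument in [GPT13].

**Theorem 3.8.** *Part 3 of the main theorem holds.*

*Proof.* Take $\mathcal W=\{1,z_1,\dots,z_n\}$. Then $N=d^{O(1)}$, and the dimension in Theorem 3.2 is at most $Mn^2\le d^7$. A formulation for larger $d'$ gives one for this dimension. To see this, compose the channel with an embedding at the output, or with a channel inverting an embedding at the input. Both operations are affine and preserve $\mathrm F$.

Put $k=\lfloor(n-3)/2\rfloor\ge8$. We regard $x\in[-1,1]^{2k+3}$ as a point of $\mathbb C^n$ by appending zeros. For $\ell$ as in Lemma 2.3, define $Q_\ell$ by
$$32\,Q_\ell(\zeta)=|\ell_1\ell_2|^2+|\ell_2\ell_3|^2+|\ell_3\ell_1|^2+|\ell_4^2|^2-4\operatorname{Re}\big(\overline{\ell_1\ell_2}\,\ell_3\ell_4\big),$$
where $\ell_i=\ell_i(\zeta)$. The entries of $Q_\ell$ have modulus at most $1$. The AM–GM inequality gives $Q_\ell(\zeta)\ge0$ on all of $\mathbb C^n$, and $32Q_\ell(x)=\mathrm{CL}(\ell(x))$ for real $x$.

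Let $C_\ell$ be given by Theorem 3.2 with $\eta=\epsilon^{1/3}$. Define the channels $\mathcal N_{\pm C_\ell}$ using a common $\Lambda=d^{O(1)}\eta^{-2}$. The monomials in $\mathcal W^+$ have degree at most two, so (ii) gives $\|\phi_w-w(\zeta)\phi_1\|\le d^{O(1)}\eta$. Hence every code has cost at least $-d^{O(1)}\eta$.

Now take an $\epsilon$-formulation of size $r$, and fix $x$. Let
$$e(\mathcal N,Z)=\operatorname{obj}(\mathcal N,Z)-f(\mathcal N,\Gamma_x).$$
For every channel, $\sup_Ze(\mathcal N,Z)\ge-\epsilon$. Channels form a compact convex set. By the minimax theorem, some $Z_x\in\mathcal S$ satisfies $e(\mathcal N,Z_x)\ge-2\epsilon$ for all $\mathcal N$.

The average of $\mathcal N_{C_\ell}$ and $\mathcal N_{-C_\ell}$ is the completely depolarizing channel. All codes have the same fidelity on it, so $e\le\epsilon$ there. Since $e$ is affine in the channel, $|e(\mathcal N_{C_\ell},Z_x)|\le4\epsilon$.

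Consider the affine function
$$h_\ell(Z)=\frac{32}{\lambda}\big(\Lambda+\gamma_\ell-M^2\Lambda\operatorname{obj}(\mathcal N_{C_\ell},Z)\big),$$
where $\operatorname{tr}_BC_\ell=\gamma_\ell I$. By (2) and the bounds above, there is $\theta=d^{O(1)}\epsilon^{1/3}$ such that
$$h_\ell+\theta/2\ge0\ \text{ on }\mathcal S,\qquad|h_\ell(Z_x)-\mathrm{CL}(\ell(x))|\le\theta/2 .$$

After restricting to the span of the ranges of its elements, $\mathcal S$ contains a positive definite matrix. Strong duality then gives $h_\ell(Z)+\theta/2=\operatorname{tr}(ZB)+b$ on $\mathcal S$, with $B\succeq0$ and $b\ge0$ depending only on $\ell$. Lemma 2.3, applied to $Z_x\oplus1$ and $B\oplus b$, yields
$$r+1\ge\big(d^{-O(1)}\epsilon^{-1/12}\big)^{k/22}.$$
For $\epsilon\le d^{-c'}$ with $c'$ large, the right side is at least $\epsilon^{-k/528}$. Since $k=\Omega(\kappa)$, the theorem follows. ∎

## A Proof of Lemma 2.3

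We average the two factors until they are smooth, and then show that smooth factors cannot represent $\mathrm{CL}$ near the origin. The local obstruction is in the spirit of [Sch18]. Averaging over inner products follows discrepancy arguments such as [HHL20], and the initial rescaling is a variant of [BDP15]. All implied constants in this proof are absolute.

Put $t=(3\theta)^{1/4}$ and $a=10t$. We may assume $a\le1/8$, since otherwise the claim is trivial for small $c_0$.

**Normalization.** Restrict to $x=(u,p,\alpha)$ and $\ell(x)=(\alpha+Gu,\ \beta+u'\cdot p)$, where
$$u,u'\in[0,1]^k,\quad p\in[0,\tfrac1{4k}]^k,\quad G\in[0,\tfrac1{4k}]^{3\times k},\quad\alpha\in[-\tfrac12,\tfrac12)^3,\quad\beta\in[-\tfrac12,\tfrac12).$$
Write the factors as $A(u,p,\alpha)$ and $B(G,u',\beta)$. By rounding the arguments to a fine grid, we may assume that they take finitely many values and have error at most $2\theta$. All coordinates of $\ell(x)$ have modulus at most $3/4$, so $\operatorname{tr}(AB)\le4$.

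Restrict to the span of the ranges of the matrices $A$. Choose a matrix of maximal determinant in their convex hull. By a congruence, compensated on the matrices $B$, assume that it is $I$. Optimality gives $\operatorname{tr}A\le r$ for every $A$. Since $I$ lies in the convex hull, $\operatorname{tr}B\le4$ for every $B$.

**Smoothing.** Extend the factors with period $1$ in $\alpha$ and $\beta$. For fixed $(p,G)$, define
$$\mathsf A(s)=\int A(u,p,s-Gu)\,du,\qquad\mathsf B(\tau)=\int B(G,u',\tau-u'\cdot p)\,du'.$$
Convolve both with a sufficiently narrow smooth probability density. This makes them smooth and increases no Fourier coefficient in norm. For $\|s\|_\infty\le1/8$ and $|\tau|\le1/8$, we have
$$|\operatorname{tr}(\mathsf A(s)\mathsf B(\tau))-\mathrm{CL}(s,\tau)|\le3\theta=t^4.\tag{8}$$

Choose $p$ and $G$ independently and uniformly. Let $\xi\ne0$, and write $|\xi|$ for its maximum norm. Before convolution, $\hat{\mathsf A}(\xi)$ is the Fourier transform on $\mathbb R^k$, evaluated at $G^T\xi$, of
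$$u\longmapsto\mathbf 1_{[0,1]^k}(u)\int A(u,p,\alpha)e^{-2\pi i\xi\cdot\alpha}\,d\alpha .$$
This function does not depend on $G$, and $G^T\xi$ has density at most $(4k/|\xi|)^k$. The same reasoning applies to $\mathsf B$, with $\xi p$ in place of $G^T\xi$. Plancherel's theorem gives
$$\mathbb E\|\hat{\mathsf A}(\xi)\|_2^2\le r^2(4k/|\xi|)^k,\qquad\mathbb E\|\hat{\mathsf B}(\xi)\|_2^2\le16\,(4k/|\xi|)^k .$$

Set
$$\mathsf a=\sum_{\xi\in\mathbb Z^3}|\xi|^4\min(1,\|\hat{\mathsf A}(\xi)\|_2),\qquad\mathsf b=\sum_{\xi\in\mathbb Z}|\xi|\min(1,r\|\hat{\mathsf B}(\xi)\|_2).$$
Use $\min(1,y)\le y^{16/k}$ in the first sum and $\min(1,y)\le y^{6/k}$ in the second. Since $k\ge8$, Jensen's inequality gives $\mathbb E\,\mathsf a=O(k^8r^{16/k})$ and $\mathbb E\,\mathsf b=O(k^3r^{6/k})$. By Markov's inequality we can fix $(p,G)$ with
$$\mathsf a\mathsf b=O(k^{11}r^{22/k}).\tag{9}$$

**The local obstruction.** Put $\Sigma=I+\int\mathsf A$ and $\tilde{\mathsf B}=\Sigma^{1/2}\mathsf B\Sigma^{1/2}$. Then $\operatorname{tr}\Sigma\le2r$ and $\operatorname{tr}\tilde{\mathsf B}(\tau)\le8$. So the Fourier coefficient of $\tilde{\mathsf B}$ at $\xi$ has trace norm at most $\min(8,2r\|\hat{\mathsf B}(\xi)\|_2)$. Summing the Fourier series gives $\|\tilde{\mathsf B}(t)-\tilde{\mathsf B}(0)\|_1=O(t\mathsf b)$.

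Let $v_\tau=\Sigma^{-1/2}\tilde{\mathsf B}(\tau)^{1/2}$, so that $v_\tau v_\tau^*=\mathsf B(\tau)$, and put $v=v_t-v_0$. The Powers–Størmer inequality states that $\|P^{1/2}-P'^{1/2}\|_2^2\le\|P-P'\|_1$ for $P,P'\succeq0$. It gives $\operatorname{tr}(v^*\Sigma v)=O(t\mathsf b)$.

Consider $g(s)=\operatorname{tr}(v^*\mathsf A(s)v)\ge0$. Both $\int g$ and $\|v\|_2^2$ are $O(t\mathsf b)$. Hence
$$|\hat g(\xi)|=O(t\mathsf b)\min(1,\|\hat{\mathsf A}(\xi)\|_2).$$
With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, define
$$\mathsf Dg=\frac18\sum_{\pm,\pm,\pm} g(\pm a,\pm a,\pm a)-\frac12\sum_{i=1}^3\big(g(ae_i)+g(-ae_i)\big)+2g(0).$$
On the character $e^{2\pi i\xi\cdot s}$, this functional equals $y_1y_2+y_2y_3+y_3y_1-y_1y_2y_3$, where $y_i=1-\cos(2\pi a\xi_i)$. That value is $O(a^4|\xi|^4)$. Therefore $\mathsf Dg=O(t^5\mathsf a\mathsf b)$.

For a lower bound, note that $\sqrt{g(s)}=\|\mathsf A(s)^{1/2}v_t-\mathsf A(s)^{1/2}v_0\|_2$. So $\sqrt{g(s)}$ lies between the absolute difference and the sum of the square roots of $\operatorname{tr}(\mathsf A(s)\mathsf B(t))$ and $\operatorname{tr}(\mathsf A(s)\mathsf B(0))$. We apply (8) at two kinds of points.

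- At $s=\pm ae_i$, the two traces are at most $2t^4$ and $t^4$. Hence $g(s)\le6t^4$.
- At $s=(\pm a,\pm a,\pm a)$, both traces are at most $40000\,t^4$, and they differ by at least $3997\,t^4$. Hence $g(s)\ge81t^4$.

Thus $\mathsf Dg\ge81t^4-18t^4=63t^4$. Comparing the two bounds and using (9) gives $1=O(\theta^{1/4}k^{11}r^{22/k})$, which is the claim. ∎
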